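# The Regret Staircase and the Limits of Episode Management in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic RL algorithms tend to pay their regret in ever longer stretches of bad play. Boone and Gaujal attributed this staircase to the doubling trick and proposed better rules for ending episodes. We show that this remedy has a limit. Consider UCRL2 with Hoeffding confidence regions and no prior information. For every $K$, we construct a non-degenerate communicating MDP with the following property. Whatever test is added to the doubling trick, almost every run with sublinear regret eventually pays all but a fraction $1/K$ of its regret in uninterrupted bad stretches, each costing at least $K$ times the entire regret that precedes it. Abandoning the doubling trick does not bring the stretches down to length $o(\log t)$. We also show that UCRL2-PT, when it is not given the kernel, has linear regret of exploration on a non-degenerate deterministic MDP with two states.

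## 1. Introduction and Motivation

A learner in an unknown average-reward Markov decision process (MDP) must keep trying actions that look bad. The regret measures the total price of these trials, but not how this price is spread over time.

Model-based optimistic algorithms such as UCRL2 (Jaksch et al., 2010) have two components. Extended Value Iteration (EVI) turns a confidence region into a policy, and an *episode rule* decides when EVI is called again. The classical rule is the doubling trick. It typically gives the regret curve the shape of a staircase whose steps keep growing.

Boone & Gaujal (2023) introduced the *regret of exploration* to quantify this behavior. They added a *performance test* (PT) to the doubling trick and proved a logarithmic regret of exploration on non-degenerate deterministic MDPs with a known kernel. Their later *vanishing multiplicative* rule (VM) gives KL-UCRL such a guarantee on ergodic MDPs, and on communicating MDPs with prior information on the support of the kernel (Boone & Gaujal, 2025). Both works change only the episode rule. Two questions remain when the learner has no prior information:

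1. Does some episode rule remove the staircase on every non-degenerate communicating MDP?
2. Does the performance test at least keep its guarantee on deterministic MDPs?

For UCRL2 with the Hoeffding regions of Boone & Gaujal (2023), both answers are negative.

Our main result (Section 3) covers all episode rules at once, including rules that know the MDP and the rule that calls EVI at every step. Among runs with sublinear regret, no test added to the doubling trick prevents steps that multiply the regret by a prescribed factor. The cause is a positive feedback within EVI: each turn of a bad cycle makes another turn look better than leaving.

Our second result (Section 4) is a two-state example in which the performance test fails to detect bad episodes.

## 2. Episodic Optimistic Learning

### 2.1. Markov Decision Processes

We consider finite communicating MDPs with state-dependent action sets, kernel $P$, diameter $D$ and optimal gain $g^*$. In our examples, the rewards $r(z)\in[0,1]$ are deterministic, which the learner does not know. The *cost* of a state-action pair $z$ is $c(z):=g^*-r(z)$. With $Z_t$ the pair played at time $t$, the regret is
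$$\mathrm{Reg}(T):=\sum_{t=1}^Tc(Z_t).$$

Both examples have a unique policy that is gain optimal from every state, and this policy has a single recurrent class. They are therefore *non-degenerate* in the sense of Boone & Gaujal (2023; 2025). The recurrent class is a self-loop, called `stay`, at the initial state $o$.

### 2.2. UCRL2 with an Arbitrary Episode Rule

**Confidence regions.** Let $N_t(z)$ be the number of plays of $z$ before time $t$. Given $\kappa_1,\kappa_2>0$, set
$$b_t:=\frac{\kappa_1}{4}\log(\kappa_2t),\qquad \theta_t(z):=\sqrt{\frac{b_t}{\max\{1,N_t(z)\}}}.$$
A reward $\tilde r$ and a probability vector $p$ are *plausible* at $z$ if
$$|\tilde r-\hat r_t(z)|\le2\theta_t(z),\qquad \|p-\hat P_t(z)\|_1\le2\theta_t(z).$$
These are the regions of UCRL2-PT, which uses $\kappa_1=16S$ and $\kappa_2=SA/\delta$. Plausible rewards are not clipped to $[0,1]$.

**EVI.** Let $L_t$ be the Bellman operator that maximizes over actions and plausible parameters. At the start $t$ of an episode, EVI returns $g$ and $h$ with $\|L_th-h-g\|_\infty\le\varepsilon_t:=t^{-1/2}$, together with a policy that is greedy for $h$. Ties are broken arbitrarily. The policy is followed until the episode ends.

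**Episode rules.** The episode starts $t_1<t_2<\cdots$ may depend on the history, on private randomness and on the true MDP. A rule is *doubling-bounded* if it starts infinitely many episodes and, for all large $k$ and all $z$,
$$N_{t_{k+1}}(z)\le\max\{1,2N_{t_k}(z)\}.$$
This class contains the doubling trick combined with any further test, hence (PT) and its lazy and sparse variants. It also contains (VM) and recomputation at every step.

### 2.3. Deficits

It is convenient to replace $h$ by the *deficit* $y:=2+\max h-h$. Define
$$Q_t(z;g,y):=g-\hat r_t(z)-2\theta_t(z)+\min_{p\text{ plausible at }z}p\cdot y .$$
The output of EVI satisfies
$$\min_s y(s)=2,\qquad \Big|y(s)-\min_aQ_t(s,a;g,y)\Big|\le\varepsilon_t, \tag{1}$$
and its policy minimizes $Q_t$. We drop arguments when they are clear, and write $\gamma:=g-g^*$.

The minimizing $p$ moves a mass $\theta(z)$ from the successors of largest deficit to a state of deficit $2$ (Jaksch et al., 2010). For a visited deterministic pair $z$ leading to $s'$, with $\theta(z)<1$, this gives
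$$Q(z)=\gamma+c(z)+(1-\theta(z))\,y(s'). \tag{2}$$
EVI thus acts as a discounted planner that sees about $1/\theta$ steps ahead. Our construction exploits this horizon.

## 3. The Regret Staircase

### 3.1. Bad Stretches

Short episodes are of no use if bad ones follow each other, so we group consecutive bad steps regardless of episodes.

**Definition 1.** A *bad stretch* is a maximal time interval during which `stay` is not played. The $n$-th one is denoted $I_n$ and starts at time $s_n$. It is *$K$-dominant* if
$$\sum_{t\in I_n}c(Z_t)\ge K\cdot\mathrm{Reg}(s_n-1)\qquad\text{and}\qquad |I_n|\ge\kappa_1\log s_n .$$

**Theorem 1.** *For every $K\ge1$, there is a non-degenerate communicating MDP with deterministic rewards, at most two actions per state and a single random transition, with the following property. Run UCRL2 as in Section 2.2, with any $\kappa_1,\kappa_2>0$. Almost surely on the event $\{\mathrm{Reg}(T)=o(T)\}$:*

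1. *If the episode rule is doubling-bounded, there are infinitely many $K$-dominant stretches. For all large $T$, the regret paid outside of them up to time $T$ is at most $\mathrm{Reg}(T)/K$.*
2. *For any episode rule that starts infinitely many episodes, $\limsup_n|I_n|/\log s_n>0$.*

The first statement says that the regret curve is essentially a staircase, with each step $K$ times higher than all previous steps together. The order $\log s_n$ in the second statement is the largest possible for a run with logarithmic regret.

**Earlier work on long bad stretches.** Boone & Gaujal (2023, Theorem 1; 2025, Theorem 6) prove lower bounds for learners whose episodes are forced to be long. Theorem 1 needs no such assumption. Boone (2023) shows that index policies for bandits have unbounded runs of bad pulls, caused by lucky rewards. Here the rewards have no noise, and the long stretches carry nearly all the regret. Fruit et al. (2018) show that optimism can chase nonexistent transitions in non-communicating MDPs. Our examples also use such transitions, which the support information of Boone & Gaujal (2025) rules out.

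### 3.2. Construction of the MDP

Let $q:=1/(100K)$, and let $m$ be an integer that is large enough in terms of $q$. Set
$$\ell:=m^2,\qquad\tau:=1-2^{-1/m}\sim(\log2)/m .$$
The states are $o$ and two corridors, $U=(u_1,\dots,u_\ell)$ and $V=(v_1,\dots,v_\ell)$. The corridors form a cycle: $u_{\ell+1}:=v_1$ and $v_{\ell+1}:=u_1$. We write $x:=v_1$. Rewards are $r=\frac12-c$, with $c$ given below.

| State | Action | Next state | Cost $c$ |
|---|---|---|---|
| $o$ | `stay` | $o$ | $0$ |
| $o$ | `enter` | $u_1$ | $-1/2$ |
| $u_i$, $i\le m$ | forced | $u_{i+1}$ | $-1/2$ |
| $u_i$, $i>m$ | forced | $u_{i+1}$ | $1/2$ |
| $x$ | `exit` | $o$ w.p. $1-q$, $u_1$ w.p. $q$ | $0$ |
| $x$ | `detour` | $v_2$ | $(2+q)\tau$ |
| $v_i$, $i\ge2$ | forced | $v_{i+1}$ | $(2+q)\tau$ |

A traversal of $U$ costs $\ell/2-m$, and every recurrent class other than `stay` contains $U$. Hence $g^*=1/2$, and (`stay`, `exit`) is the only optimal policy. The diameter is at most $3\ell$.

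*Sketch of the proof of Theorem 1.* At $x$, EVI compares two options. It evaluates `exit` by its risk of falling back into $U$. It evaluates `detour` by the mild costs of $V$ alone, because the end of $V$ lies beyond its horizon.

In reality, a detour is always followed by a traversal of $U$. That corridor has good rewards followed by bad ones, so its deficit is very sensitive to the horizon, hence to the visit count. A full turn of the cycle therefore worsens `exit` more than it worsens `detour`.

An episode rule may escape after one detour by using an outdated policy. After two, EVI does not propose `exit` until the counts have grown by a large factor. Single detours, however, cannot supply the samples of $V$ that optimism requires. Appendix B gives the complete proof. □

## 4. Regret of Exploration of UCRL2-PT with an Unknown Kernel

Let $\tilde g_t(\pi)$ be the largest gain of $\pi$ over plausible models and initial states, and let $\tilde g^*_t:=\max_\pi\tilde g_t(\pi)$. UCRL2-PT ends an episode with policy $\pi$ by the doubling trick, or when
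$$\tilde g_t(\pi)+\sqrt{\alpha\log(t)/t}\le\tilde g_t^*. \tag{PT}$$
Its lazy version checks these conditions only when the current pair has already been played twice in the episode.

Policies may be multichain here, so we use the exploration times of Boone & Gaujal (2025). These are the episode starts at which the old policy is gain optimal from the current state, while the new one may reach a pair with positive Bellman gap. With $\sigma_1<\sigma_2<\cdots$ their enumeration,
$$\mathrm{RegExp}(T):=\limsup_{i\to\infty}\mathbb E\Big[\sum_{t=\sigma_i}^{\sigma_i+T-1}c(Z_t)\Big].$$

Consider the following deterministic MDP, for which $g^*=1$.

| State | Action | Next state | Reward |
|---|---|---|---|
| $o$ | `stay` | $o$ | $1$ |
| $o$ | `enter` | $x$ | $1$ |
| $x$ | `wait` | $x$ | $9/10$ |
| $x$ | `exit` | $o$ | $0$ |

**Theorem 2.** *Run UCRL2-PT, lazy or not, on this MDP without giving it the kernel. For all $\alpha>0$, $\delta\in(0,1)$ and every deterministic implementation of EVI,*
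$$\mathrm{RegExp}(T)\ge(T-1)/20 .$$

The policy (`stay`, `wait`) holds the learner at $x$, waiting for a transition to $o$ that does not exist. Its optimistic gain is maximal, so the test does not fire. Appendix C shows that such episodes cannot be avoided without other long stretches. Knowledge of the kernel is thus a real restriction in Theorem 4 of Boone & Gaujal (2023), at least for bounded rewards.

## 5. Scope of the Results

Theorem 1 concerns EVI over the Hoeffding regions of Section 2.2. We do not prove it for KL or Bernstein regions, and it is not a lower bound for all learners. The number of states grows with $K$ and has not been optimized.

The two theorems measure different things. Theorem 1 weighs stretches by the regret they carry. It does not assert a linear regret of exploration, since dominant stretches may be a vanishing share of all explorations.

## A. General Concepts for the Analysis

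Almost surely, the empirical kernel of every pair played infinitely often converges to the true one. We fix such a run, with infinitely many episodes and sublinear regret. In both MDPs, sublinear regret implies that only $o(t)$ of the first $t$ steps lie in bad stretches. In particular $\theta_t(\texttt{stay})\to0$, every stretch is finite, and $b_t$ varies by a factor $1+o(1)$ over a stretch.

A *decision time* is an episode start that lies in a bad stretch. Every pair other than `stay` is played in an episode that starts at a decision time of the same stretch. A *rest time* is an episode start whose policy selects `stay` at $o$. "Late" means "with finitely many exceptions".

**Lemma 1 (Comparison).** *Let $(g,y)$ be the output of EVI at time $t$. If $\min_aQ_t(s,a;g',y')\ge y'(s)-\varepsilon'$ for all $s$, then $g\le g'+\varepsilon'+\varepsilon_t$.*

*Proof.* Let $s$ minimize $y-y'$, with minimum $\mu$. Then $Q_t(z;g,y)\ge Q_t(z;g',y')+g-g'+\mu$ for all $z$. Minimizing over the actions at $s$ gives $y(s)+\varepsilon_t\ge y'(s)-\varepsilon'+g-g'+\mu$. □

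**Lemma 2.** *Every pair is played infinitely often. Assume moreover that (i) the rule is doubling-bounded, or (ii) $|I_n|=o(\log s_n)$. Then $\gamma\to0$ along decision times. At late decision times, $y\le D+3$ and $\theta(z)<1$ for all $z$.*

*Proof.* From $y(o)\le Q(\texttt{stay})+\varepsilon_t$ and (2), we get $\gamma\ge-\varepsilon_t$.

For large $t$, some plausible kernel $P'$ is within $o(1)$ of $P$. Indeed, take the empirical kernel at pairs played infinitely often, and the true kernel at the others, where $\theta\to\infty$. By (1), $y(s)\le g+\varepsilon_t+P'(s,a)\cdot y$ for all $(s,a)$. Following a fastest policy to a state of deficit $2$ gives
$$y\le2+(g+\varepsilon_t)(D+o(1)). \tag{A.1}$$

At a rest time, (1) and (2) give $\gamma\le\theta(\texttt{stay})\,y(o)+\varepsilon_t$. With (A.1), this shows that $\gamma\to0$ along rest times. A pair $(s,a)$ with $\theta\ge1$ would give $2\le y(s)\le g+\varepsilon_t$, which is false when $\gamma$ is small. So all counts exceed $b_t$ at late rest times. There are infinitely many rest times, which proves the first claim.

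To each decision time $t$, we now attach a rest time $t'$ such that $\theta_t\le\theta_{t'}+o(1)$ at all pairs.

- Under (i), let $t'$ start the last episode before $t$ that plays `stay`. This episode plays `stay` at most $t'$ times, so $t\le2t'+o(t)$ and $b_t/b_{t'}\to1$.
- Under (ii), let $t'$ start the episode that plays the first `stay` after $t$. The counts at $t'$ exceed $b_{t'}$, and differ from those at $t$ by $o(b_{t'})$.

The empirical kernels at $t$ and $t'$ differ by $o(1)$. Lemma 1, applied to the output $(g',y')$ of EVI at $t'$, gives $g\le g'+o(1)$. Hence $\gamma\to0$. The bounds on $y$ and $\theta$ follow as they did at rest times. □

## B. Proof of Theorem 1

**General proof strategy.** We assume (i) or (ii) of Lemma 2 and prove the conclusion of statement 1. Under (i), this is statement 1. Under (ii), it is a contradiction, which proves statement 2.

Besides Lemma 2, we use only one property of the episode rule: *no late episode more than doubles the count of* `enter`. Under (ii), this holds because that count exceeds $b_t$ at late decision times.

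**Notation.** Let $N_U,N_V,N_{\rm en},N_{\rm ex}$ be the counts of the action at $u_1$, `detour`, `enter` and `exit`. We use the same subscripts for $\theta$ and for the *scaled counts*
$$\nu:=\tau^2N/b_t=(\tau/\theta)^2 .$$
Counts along a corridor differ by at most one, so the corresponding $\theta$'s differ by $o(1)$. Flow conservation gives
$$N_U-N_V-N_{\rm ex}\in\{0,1\},\qquad N_{\rm en}=(1-q+o(1))N_{\rm ex}. \tag{B.1}$$
Let $\hat q\to q$ be the empirical failure rate of `exit`. Write $y_o,y_u,y_x$ for the deficits of $o,u_1,x$.

**Convention on error terms.** A term $o(1)$ vanishes with time, for fixed $m$. A term $o_m(1)$ is bounded at late times by a function of $(q,m)$ that vanishes as $m\to\infty$. The proof imposes finitely many lower bounds on $m$, all depending only on $q$.

### ▸ STEP 1: The equations of EVI

Set $d_U:=(1-\theta_U)^\ell$, $d_V:=(1-\theta_V)^\ell$ and $F(\theta):=\sum_{i=1}^\ell c(u_i)(1-\theta)^{i-1}$. Unrolling (2) at a decision time gives
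$$\begin{aligned}
y_u&=F(\theta_U)+d_U\,y_x+o(1),\\
Q_{\rm det}&=(1-d_V)(2+q)\sqrt{\nu_V}+d_V\,y_u+o(1),\\
Q_{\rm en}&=-\tfrac12+(1-\theta_{\rm en})\,y_u+o(1).
\end{aligned}\tag{B.2}$$
By Lemma 2, $y\le4m^2$. If $\nu_U\le2/q$, then $d_U$ is exponentially small in $m$, so $d_Uy_x=o_m(1)$. The same holds for $V$.

**Lemma 3.** *At late decision times:*

- *(a) $y_u\ge y_o+\frac12-o(1)\ge\frac52-o(1)$.*
- *(b) Either $y_o=2$ or $y_x=2+o(1)$.*
- *(c) $\nu_U>1$. If $y_u$ is at most a constant depending only on $q$, then $\nu_U=1+o_m(1)$.*
- *(d) $Q_{\rm det}\ge\min\{(2+q)\sqrt{\nu_V},\frac52\}-o(1)$ and $\nu_V\ge1-q$. If $\nu_V\le2/q$, then $Q_{\rm det}=(2+q)\sqrt{\nu_V}+o_m(1)$.*

*Proof.* (a) This follows from $2\le y_o\le Q_{\rm en}+\varepsilon_t$.

(b) We argue up to $o(1)$. Along a path with constant cost and constant $\theta$, the recursion (2) produces a monotone sequence. So the deficits of $v_2,\dots,v_\ell$ lie between $Q_{\rm det}\ge y_x$ and $y_u$, and those of $u_{m+1},\dots,u_\ell$ lie between $y(u_{m+1})$ and $y_x$. On the first part of $U$, (2) gives
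$$y(u_{i+1})\ge y_u+i/2-o(1)\qquad(i\le m). \tag{B.3}$$
Every state other than $o$ thus has deficit at least $\min\{y_x,y_u\}-o(1)$. Conclude with $\min y=2$ and (a).

(c) With $d:=(1-\theta)^m$, we have
$$F(\theta)=\frac12\Big(\sum_{i=0}^{m-1}(1-\theta)^i\Big)\big(-1+d+\dots+d^{m-1}\big).$$
If $\theta_U\ge\tau$, then $d\le\frac12$ and $F(\theta_U)<0$. This gives $y_u\le o_m(1)$, contradicting (a).

Suppose now that $\theta_U\le(1-\zeta)\tau$, with $\zeta:=m^{-1/2}$. Then $d\ge2^{\zeta-1}$. For large $m$, the two brackets are at least $m/2$ and $\zeta/2$, so $y_u\ge\sqrt m/8-o(1)$. This proves the second claim.

(d) The two estimates of $Q_{\rm det}$ follow from (B.2). If $\nu_V\le2/q$, then $Q_{\rm det}\ge2-\varepsilon_t$ yields $\nu_V\ge(1+q/2)^{-2}-o_m(1)\ge1-q$. □

By (a), optimism removes mass from $u_1$ first when it evaluates `exit`. Hence, exactly,
$$Q_{\rm ex}=\begin{cases}\gamma+(1-\hat q)\,y_o+(\hat q-\theta_{\rm ex})\,y_u&\text{if }\theta_{\rm ex}\le\hat q,\\ \gamma+(1-\theta_{\rm ex})\,y_o&\text{otherwise.}\end{cases}\tag{B.4}$$

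### ▸ STEP 2: When EVI exits and when it enters

**Lemma 4.** *At a late decision time, if the policy selects* `exit`*, then $\nu_V\ge1-q/2$. If it selects* `enter`*, then at least one of the following holds:*
$$\text{(A) }\ \theta_{\rm en}>\tfrac1{20},\qquad\text{(B) }\ y_u\le3,\qquad\text{(C) }\ \nu_V\le1-\tfrac34q .$$

*Proof.* Suppose that `exit` is selected. We may assume $\nu_V\le1-q/4$. Since $\nu_U>1$, (B.1) gives $\nu_{\rm ex}\ge q/4-o(1)$, so $\theta_{\rm ex}=o_m(1)$. By (B.4) and Lemma 3,
$$(2+q)\sqrt{\nu_V}+o_m(1)=Q_{\rm det}\ge Q_{\rm ex}\ge2(1-q)+\tfrac52q-o_m(1).$$
Hence $\sqrt{\nu_V}\ge1-q/4$, which proves the first claim.

Suppose that `enter` is selected and that (A) and (B) fail. Then $y_o\ge0.95\cdot3-0.5-o(1)=2.35-o(1)$. Since $\theta_{\rm ex}\le\theta_{\rm en}+o(1)$, we also have $Q_{\rm ex}\ge(1-\theta_{\rm ex})y_o-o(1)\ge2.2$. Lemma 3(b) then forces $Q_{\rm det}=2+o(1)$. By Lemma 3(d), $\nu_V\le(1+q/2)^{-2}+o(1)$, which implies (C). □

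### ▸ STEP 3: Exits are rare

**Lemma 5.** *At all large times, $N_{\rm ex}\le3qN_U$.*

*Proof.* Consider a late episode that plays `enter`, and apply Lemma 4 at its start.

In case (A), $N_{\rm en}<400b_t\le400\tau^2N_U$. In case (B), Lemma 3 gives $\nu_{\rm ex}=\nu_U-\nu_V+o(1)\le q+o_m(1)$. In both cases, $N_{\rm en}\le(q+o_m(1))N_U$ at the start of the episode. Hence $N_{\rm en}\le(2q+o_m(1))N_U$ at its end.

In case (C), the policy selects `detour` by Lemma 4, so the episode plays `enter` only once. Before the next entry, a later episode must select `exit`. By Lemma 4 again, $N_V$ has then grown by a factor of at least $1+q/4$. So there are $O(\log N_U)$ entries of this kind.

Altogether, $N_{\rm en}\le(2q+o_m(1))N_U+O(\log N_U)$ at all large times. Conclude with (B.1). □

### ▸ STEP 4: The first detour of a stretch

**Lemma 6.** *Consider a late stretch that contains a detour. Then $\nu_U\le2$ at its start. Moreover, $\theta_{\rm ex}\le q/10$ at the start of the episode that plays its first detour.*

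*Proof.* Let $t$ be the start of that episode. Let $t'\le t$ be the start of the episode that plays the last `enter` before the detour. The count $N_V$ is the same at $t'$ and $t$.

Suppose that $\theta_{\rm ex}(t)>q/10$. Then $\nu_{\rm ex}(t)<100\tau^2/q^2$, so $\nu_V(t)\ge1-o_m(1)$ and $Q_{\rm det}\ge2+q-o_m(1)$. Since `detour` is selected, Lemma 3(b) gives $y_o=2$. Now $Q_{\rm ex}\ge Q_{\rm det}$ and (B.4) force $\theta_{\rm ex}<\hat q$ and $(q-\theta_{\rm ex})y_u\ge3q-o_m(1)$. We have shown
$$\theta_{\rm ex}(t)>q/10\quad\Longrightarrow\quad\theta_{\rm ex}(t)<\hat q,\quad\nu_V(t)\ge1-o_m(1),\quad y_u(t)\ge3.3 . \tag{B.5}$$

In all cases, therefore, $\theta_{\rm ex}(t)\le q+o(1)$. The count of `enter` at most doubles between $t'$ and $t$, so $\theta_{\rm en}(t')\le2q<1/20$. Thus (B) or (C) holds at $t'$, and either one gives $\nu_V(t')\le1+o_m(1)$. By Lemma 5, $\nu_U(t')\le1.1$, which proves the first claim.

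Suppose again that $\theta_{\rm ex}(t)>q/10$. Then (B.5) excludes (C) at $t'$, so $y_u(t')\le3$. Between $t'$ and $t$, $\nu_U$ varies by at most $\nu_{\rm ex}(t)+o(1)$. Hence $\theta_U=\tau/\sqrt{\nu_U}$ varies by at most $50\tau^3/q^2+o(1)$.

For $\theta\ge\tau/2$, we have $|F'(\theta)|\le1/(2\theta^2)\le2/\tau^2$. By (B.2), $y_u(t)=y_u(t')+o_m(1)$, which contradicts (B.5). □

### ▸ STEP 5: Two detours close the trap

An *excursion* runs from a play of `enter` to the next return to $o$.

**Lemma 7.** *Suppose that a late excursion contains two detours. Let $t_1$ be the start of the episode that plays the first* `exit` *after the second detour. Then $\nu_U(t_1)>1/q$.*

*Proof.* Assume that $\nu_U(t_1)\le1/q$. Let $t_0$ be the start of the episode that plays the first detour of the excursion. Superscripts $0$ and $1$ refer to $t_0$ and $t_1$, and $\Delta f:=f^1-f^0$.

Let $j\ge2$ be the number of detours in $[t_0,t_1)$. During this interval, each pair of $U$ is played at least $j-1$ times, each pair of $V$ is played at most $j+1$ times, and every play of `exit` fails.

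**Orders of magnitude.** By Lemma 6, $\theta_{\rm ex}\le q/10+o(1)$ at both times. At $t_1$,
$$0.8\,q\,y_u^1\le Q^1_{\rm ex}\le Q^1_{\rm det}\le3q^{-1/2},$$
so $y_u^1\le C:=4q^{-3/2}$. The deficits along $V$ at $t_1$ are then at most $2C$. By Lemma 3(c) and (d), all the $\theta$'s on both corridors lie in $[\tau/2,2\tau]$ at both times.

Write $b:=b_{t_0}$. We have $t_1-t_0=O(b)$, so the growth of $b_t$ changes each $\theta$ by only $O(1/t_0)$. Below, $\simeq$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive $O(t_0^{-1/2})$, which is $o(1/b)$.

**The optimistic gain does not increase.** Counts increase, $\hat q^1\ge\hat q^0$ and $y^0_u\ge y^0_o$. By (2) and (B.4), $Q_{t_1}(z;g^0,y^0)\gtrsim Q_{t_0}(z;g^0,y^0)$ for all $z$. Lemma 1 gives $\Delta\gamma\lesssim0$.

**The two decisions.** Define
$$E:=\gamma+2(1-\hat q)+(\hat q-\theta_{\rm ex})\,y_u\le Q_{\rm ex}.$$
At $t_0$, we have $Q^0_{\rm det}\le E^0$. Indeed, if $y^0_o=2$, then $E^0=Q^0_{\rm ex}$. Otherwise, Lemma 3 gives $Q^0_{\rm det}=2+o(1)$, whereas $E^0\ge2+q/4-o(1)$.

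At $t_1$, we have $E^1\le Q^1_{\rm ex}\le Q^1_{\rm det}$. Together with (1), these inequalities give
$$\Delta Q_{\rm det}\ge\Delta E,\qquad\Delta y_x\gtrsim\Delta E. \tag{B.6}$$
With $\beta:=\hat q^0-\theta^0_{\rm ex}\in[0.8q,1.1q]$, we also have
$$\Delta E=\Delta\gamma+\beta\,\Delta y_u+(y_u^1-2)\,\Delta\hat q-y_u^1\,\Delta\theta_{\rm ex}\ \gtrsim\ \Delta\gamma+\beta\,\Delta y_u. \tag{B.7}$$

**The two corridors.** For a corridor pair $z$ leading to $s'$, (2) gives
$$\Delta Q(z)=\Delta\gamma+(1-\theta^0(z))\,\Delta y(s')-\Delta\theta(z)\,y^1(s').$$
On $U$, set $w_i:=\prod_{k<i}(1-\theta^0(u_k))$ and
$$B_U:=\sum_{i=1}^\ell w_i,\qquad \rho_U:=w_{\ell+1},\qquad G_U:=-\sum_{i=1}^\ell w_i\,\Delta\theta(u_i)\,y^1(u_{i+1}).$$
Define $B_V,\rho_V,G_V$ in the same way. Unrolling along each corridor gives
$$\begin{aligned}
\Delta y_u&\simeq B_U\,\Delta\gamma+\rho_U\,\Delta y_x+G_U,\\
\Delta Q_{\rm det}&\simeq B_V\,\Delta\gamma+\rho_V\,\Delta y_u+G_V .
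\end{aligned}$$
Here $\rho_U,\rho_V=o_m(1)$ and $B_U,B_V\in[\frac1{3\tau},\frac2\tau]$. Substituting (B.6) and (B.7), we obtain
$$\begin{aligned}
(1-\beta\rho_U)\,\Delta y_u&\gtrsim G_U+(B_U+\rho_U)\,\Delta\gamma,\\
(\beta-\rho_V)\,\Delta y_u&\lesssim G_V+(B_V-1)\,\Delta\gamma .
\end{aligned}$$
Let $\lambda:=(\beta-\rho_V)/(1-\beta\rho_U)\in[q/2,2q]$. Eliminating $\Delta y_u$ yields
$$\lambda G_U\ \lesssim\ G_V+\big(B_V-1-\lambda(B_U+\rho_U)\big)\Delta\gamma\ \lesssim\ G_V. \tag{B.8}$$
The last inequality holds because the bracket is positive and $\Delta\gamma\lesssim0$.

**Corridor $U$ reacts more strongly than $V$.** The derivative of $\theta=\sqrt{b/N}$ in $N$ is $-\theta^3/(2b)$. Therefore
$$-\Delta\theta(u_i)\gtrsim\frac{(j-1)\tau^3}{16\,b},\qquad-\Delta\theta(v_i)\lesssim\frac{4(j+1)\tau^3}{b}.$$
For $i\le m$, we have $w_i\ge\frac12$ because $\theta_U^0<\tau$, and $y^1(u_{i+1})\ge i/2$ by (B.3). It follows that
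$$G_U\gtrsim\frac{m^2}{8}\cdot\frac{(j-1)\tau^3}{16\,b},\qquad G_V\lesssim\frac{16\,C\,(j+1)\tau^2}{b}.$$
Since $j+1\le3(j-1)$, (B.8) bounds $m^2\tau$ by a constant depending only on $q$. This is false for large $m$, because $m^2\tau\sim m\log2$. □

### ▸ STEP 6: Counting the regret

For large $m$, a stretch with $n$ traversals of $U$ has regret between $n\ell/3$ and $2n\ell/3$. For a stretch in progress, the same holds up to an additive constant.

Call a stretch a *trap* if one of its excursions contains two detours. By Lemmas 6 and 7, a late trap starts with $\nu_U\le2$ and reaches $\nu_U>1/q$. It thus contains at least $1/(3q)$ times as many traversals of $U$ as the entire past. Its regret is therefore at least $1/(6q)\ge K$ times the past regret. Its length exceeds $50\,b_{s_n}\ge\kappa_1\log s_n$. So late traps are $K$-dominant.

Outside traps, every excursion contains at most one detour and at least one exit. By Lemma 5, the stretches that are not traps contain at most $2N_{\rm ex}+O(1)\le6qN_U+O(1)$ traversals of $U$ in total. Their regret is at most
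$$4q\ell N_U+O(1)\le12q\,\mathrm{Reg}(T)+O(1).$$
Since $\mathrm{Reg}(T)\to\infty$ and $12q<1/K$, there are infinitely many traps. The regret paid outside $K$-dominant stretches is eventually at most $\mathrm{Reg}(T)/K$. ∎

## C. Proof of Theorem 2

Theorems 2 and 3 of Boone & Gaujal (2023) state that UCRL2-PT has regret $\tilde O(\sqrt T)$ for all $T$ with probability at least $1-\delta$. Their Section 4.4 extends this to the lazy version. Our run is deterministic, so its regret is sublinear and Appendix A applies.

Every late stretch starts at an exploration time. If it lasts at least $T$ steps, then at least $(T-1)/2$ of its first $T$ steps play `wait` or `exit`, each at cost at least $1/10$. It is therefore enough to show that the lengths $|I_n|$ are unbounded. Assume that they are bounded, so that Lemma 2 applies under (ii).

### ▸ STEP 1: Optimism requires many waits per entry

Over a late stretch, $\theta:=\theta_{\rm en}=\theta_{\rm ex}+o(1)$ and $\theta_{\rm wait}$ vary by $o(1)$. At its decision times, $y_o\le(1-\theta)y_x+o(1)$, so $y_o=2+o(1)$. Up to $o(1)$,
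$$Q_{\rm en}=(1-\theta)y_x,\qquad Q_{\rm ex}=3-2\theta,\qquad Q_{\rm wait}=\tfrac1{10}+(1-\theta_{\rm wait})y_x .$$

Some decision time of the stretch selects `exit`. There, $y_x=3-2\theta+o(1)$, and $Q_{\rm en}\ge2-o(1)$ forces $\theta\le1/4$. Then $Q_{\rm wait}\ge y_x-o(1)$ gives $\theta_{\rm wait}\le1/25+o(1)$.

These two bounds imply $y_x\ge5/2-o(1)$ at every decision time of the stretch, whichever action is selected at $x$. At the first one, `enter` is selected, so $(1-\theta)y_x=2+o(1)$ and $\theta\ge1/5-o(1)$. Consequently,
$$N_{\rm wait}\ge(25-o(1))\,N_{\rm en}. \tag{C.1}$$

### ▸ STEP 2: A late stretch contains at most two waits

Consider a late stretch that starts at time $s$ and contains a wait. When `wait` is selected, $\theta_{\rm wait}\,y_x=1/10+o(1)$ and $y_x\le3+o(1)$. Hence $\theta_{\rm wait}\ge1/31$ throughout the stretch.

By Step 1, the optimistic rewards of `wait` and `exit` are below $1$. Both policies that select `stay` therefore have optimistic gain $1+2\theta(\texttt{stay})=1+o(1/b_s)$. A policy that selects `enter` at $o$ and $a$ at $x$ has optimistic gain
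$$\frac{p_a\,(1+2\theta_{\rm en})+(1-\theta_{\rm en})\,(r(a)+2\theta_a)}{p_a+1-\theta_{\rm en}},\qquad p_{\rm exit}=1,\quad p_{\rm wait}=\theta_{\rm wait}. \tag{C.2}$$
In the range above, (C.2) is Lipschitz and increasing in each $\theta$. Its derivative in $\theta_{\rm en}$ is at least $1/16$.

The policy used at time $s-1$ selects `stay`. A bounded number of steps before $s$, it was either returned by EVI or tested without triggering (PT). A policy returned by EVI has optimistic gain within $2\varepsilon_t$ of $\tilde g^*_t$. Hence $\tilde g_s^*\le1+o(1/b_s)$.

Playing `enter` at time $s$ lowers $\theta_{\rm en}$ by $\Omega(1/b_s)$. For the rest of the stretch, both values of (C.2) are thus at most $1-\Omega(1/b_s)$. This has three consequences:

- The first episode ends at the first check of (PT), after at most two waits.
- EVI then returns only policies that select `stay`.
- These policies attain $\tilde g_t^*$, so they never trigger (PT).

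A further wait would therefore belong to an episode with policy (`stay`, `wait`) that only the doubling trick can end. Such an episode lasts at least $N_{\rm wait}>b_s$ steps, which is impossible in a late stretch of bounded length.

Every stretch contains an entry, so $N_{\rm wait}\le2N_{\rm en}+O(1)$. This contradicts (C.1). ∎
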